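# A Complete Data Transition with One Re-Warming Is Minimax Optimal for Convex Mid-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Mid-training (MT) continues pretraining (PT) on scarce target data. Wen et al. (2026) showed that the best placement of this data depends on the learning rate (LR) schedule, and left open the form of the jointly optimal schedules. We solve the minimax version of this problem for stochastic convex Lipschitz losses. For every concave transfer law of slope at least one, SGD with a complete transition to MT data and two linear LR segments attains the exact minimax MT loss. No first-order algorithm does better, even if it is randomized and orders its data adaptively. With several sources related by bounded shifts, the unique optimal LR is a sum of linear decays, one started at each change of data. The same model exhibits ranking reversal, but replay cannot substitute for re-warming: if the LR may not increase, every data schedule can lose an unbounded factor. Finally, for a complete transition, we show that the best nonincreasing LR is flat across MT entry, and we derive equations for the length of its final decay.

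## 1 Introduction

A language model usually sees broad PT data first and a smaller MT dataset last. Replaying PT data during the second phase can lower the final MT loss (Kotha and Liang, 2026). Wen et al. (2026) found that this benefit appears when the LR decays throughout training and reverses when the LR is constant. They also found that decay should begin well after MT data enters.

Their theory uses a block diagonal quadratic model and optimizes one schedule with the other held fixed. It therefore leaves the main design question open: *for given compute and MT budgets, which pair of schedules is best, and does it use replay at all?*

We study this question for convex Lipschitz losses. Worst-case bounds for this class already track the effect of LR schedules on language models closely (Schaipp et al., 2025). We assume no spectral structure. The two losses are linked only by a *transfer law*, which says how low an MT loss can be found near a model with a given PT loss.

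**The complete transition is optimal once the LR is designed with it.** Consider the simplest law. The initialization is within distance $D$ of a PT minimizer, and every model is within distance $\rho$ of one whose MT excess loss is at most the first model's PT excess loss. With $T$ steps, at most $n$ of them on MT data, and gradient bound $G$, the minimax MT loss is exactly

$$
\frac{GD}{\sqrt{T+1}}+\frac{G\rho}{\sqrt{n+1}}.
$$

The last iterate of SGD attains it by placing all MT data at the end and using

$$
\eta_t=\frac{T+1-t}{G}\left(\frac{D}{(T+1)^{3/2}}+\frac{\rho\,\mathbf 1\{t>T-n\}}{(n+1)^{3/2}}\right). \tag{1}
$$

This is ordinary linear decay plus a second linear decay that starts at MT entry. Theorem 1 covers general transfer laws. Theorems 2 and 3 cover any number of sources.

**Replay cannot replace re-warming.** Ranking reversal occurs in our model, so it is compatible with the optimality of the complete transition. When transfer is weak, however, no data schedule with a nonincreasing LR beats discarding the PT data by more than a constant factor. One re-warming gains a factor of order $D/\rho$ (Theorem 4).

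**Without re-warming, the LR should stay flat across MT entry.** Optimizing over all nonincreasing schedules produces a plateau around the entry time, followed by a linear decay over a strict fraction of the MT window (Theorem 5).

## 2 Theoretical Analysis

### 2.1 Setup

**Losses and SGD.** There are $K$ data sources. Source $k$ has a convex, $G_k$-Lipschitz excess loss $f_k:\mathbb R^d\to[0,\infty)$, and the target is $f_K$. Training starts at $x_1=0$, and $f_1(x^\star)=0$ for some $x^\star$ with $\|x^\star\|\le D$, where $D>0$. An SGD step on source $k$ is

$$
x_{t+1}=x_t-\eta_tg_t,\qquad \mathbb E[g_t\mid\text{past}]\in\partial f_k(x_t),\qquad \mathbb E\|g_t\|^2\le G_k^2 .
$$

The *worst-case loss* is the supremum of $\mathbb E f_K(x_{T+1})$ over all dimensions, losses and gradient oracles satisfying the stated conditions.

**PT and MT data.** In the two-source problem, $f_1$ is the PT loss, $f_2$ is the MT loss, and $G_1=G_2=G$. The MT budget is an integer $n$ with $1\le n<T$. We write $N=T-n$ and $m=n+1$.

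A *data schedule* is a sequence $\gamma_t\in[0,1]$ with $\sum_t\gamma_t\le n$. Step $t$ uses the loss $\gamma_tf_2+(1-\gamma_t)f_1$, with second moment bound $G^2$. The *complete transition* is $\gamma_t=\mathbf 1\{t>N\}$.

**Condition 1 (Transfer law).** For all $x$ and all $r\ge0$,

$$
\min_{\|y-x\|\le r}f_2(y)\le\Psi(f_1(x),r).
$$

Here $\Psi:[0,\infty)^2\to[0,\infty)$ is a given continuous function, and $\Psi(a,r)-a$ is concave and nondecreasing in $a$.

At $r=0$ the law describes zero-shot transfer. Its dependence on $r$ describes how much fine-tuning can help.

Our main example is the *$(\rho,\kappa)$-law* $\Psi(a,r)=\kappa a+G(\rho-r)_+$, with $\kappa\ge1$. It says that every $x$ is within $\rho$ of some $y$ with $f_2(y)\le\kappa f_1(x)$. Larger $\kappa$ means weaker transfer. In the block model of Wen et al. (2026), resetting the MT-specific block gives this inequality with $\kappa=1$ wherever that block is within $\rho$ of its optimum.

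For several sources we use the following condition.

**Condition 2 (Successive shifts).** We have $G_1\ge\dots\ge G_K$. For each $k\ge2$ and each $x$, some $y$ satisfies $\|y-x\|\le\rho_k$ and $f_k(y)\le f_{k-1}(x)$. We set $\rho_1=D$.

Multiplying $f_1$ by $\kappa$ turns the $(\rho,\kappa)$-law into Condition 2 with $G_1=\kappa G$.

**Competing algorithms.** A *first-order algorithm* chooses a source and a query point at each step, and finally outputs any point. It may be adaptive and randomized, and it knows all problem constants. Our lower bounds hold even when it receives exact function values and subgradients.

### 2.2 The Complete Transition Is Jointly Optimal

Define

$$
\psi(a)=\min_{r\ge0}\left\{\Psi(a,r)+\frac{Gr}{\sqrt m}\right\}.
$$

Let $a_1,a_2>0$ be the unique solution of

$$
a_2=\psi(a_1)-\psi(0),\qquad Na_1^2+ma_2^2=G^2D^2. \tag{2}
$$

**Theorem 1 (Joint optimum).** *Assume Condition 1.*

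*(i) Every first-order algorithm with at most $T$ queries, at most $n$ of them to MT data, has worst-case loss at least $\psi(a_1)$.*

*(ii) SGD with the complete transition has worst-case loss exactly $\psi(a_1)$ under the LR*

$$
\eta_t=\frac1{G^2}\begin{cases}
a_1\left(1-(1-\theta)\dfrac tN\right),&t\le N,\\[8pt]
\left(\theta a_2+\dfrac{G\bar r}{\sqrt m}\right)\dfrac{T+1-t}{m},&t>N,
\end{cases}
$$

*where $\theta\in(0,1)$ and $\bar r\ge0$ are given in (11).*

**Interpretation of Theorem 1.** Whatever the transfer law, the LR has two linear segments. The first falls to a fraction $\theta$ of its peak, so PT is not annealed to zero. The second starts from a level at least as high, because $a_2\ge a_1$, and falls to zero. Momentum, weight averaging, loss reweighting and adaptive replay cannot improve the guarantee.

For the $(\rho,\kappa)$-law, the optimal value is

$$
\frac{GD}{\sqrt{m+N/\kappa^2}}+\frac{G\rho}{\sqrt m}. \tag{3}
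$$

Every step reduces the cost of the initial distance, but only MT steps reduce the cost of the shift. For $n\le T/2$, fractional data schedules obey the lower bound (3) up to a factor $1-O(n^{-1/3})$; see Appendix C.

### 2.3 Each Change of Data Should Start Its Own Linear Decay

Suppose that source $k$ enters at step $t_k$, where $1=t_1<\dots<t_K\le T+1$, and is used until the next source enters. Let $\Gamma_t$ be the gradient bound at step $t$, and set $\Gamma_{T+1}=G_K$.

**Theorem 2 (Exact loss under data shifts).** *Under Condition 2, SGD with any positive LR schedule has worst-case loss*

$$
V(\eta)=\max_{0\le P_1\le\dots\le P_{T+1}\le G_K^2}\Phi(\eta,P),
\qquad
\Phi(\eta,P)=\sum_{k=1}^K\rho_k\sqrt{P_{t_k}}+\sum_{t=1}^T\eta_th_t(P),
$$

*where*

$$
h_t(P)=\sqrt{(P_{t+1}-P_t)(\Gamma_t^2-P_t)}-P_t .
$$

Let $I_t=\sum_{s=t}^{T+1}\Gamma_s^{-2}$, which measures the gradient information remaining at step $t$.

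**Theorem 3 (Superposition).** *Under Condition 2, the unique optimal positive LR schedule and its worst-case loss are*

$$
\eta_t^\star=\frac{I_{t+1}}{\Gamma_t^2}\sum_{k:\,t_k\le t}\frac{\rho_k}{I_{t_k}^{3/2}},
\qquad
V^\star=\sum_{k=1}^K\frac{\rho_k}{\sqrt{I_{t_k}}}.
$$

*Moreover, suppose a first-order algorithm makes at most $T+1-t_k$ queries to sources $k,\dots,K$, for every $k$, in any order. Then its worst-case loss is at least $V^\star$.*

**Interpretation of Theorems 2 and 3.** The worst-case loss is a maximum of linear functions of $(\eta,\rho)$, so it is subadditive. One can therefore design an LR for each shift separately and add the results. Theorem 3 says that this loses nothing.

With equal gradient bounds, each shift contributes a linear decay that starts when the shift occurs. All of these decays end at the end of training, including those of the intermediate stages.

### 2.4 Replay Cannot Replace Re-Warming

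**Theorem 4 (Restricted LR schedules).** *Consider SGD under the $(\rho,\kappa)$-law.*

*(i) **Constant LR.** If $\rho=0$, the complete transition minimizes the worst-case loss among all data schedules.*

*(ii) **Linear decay.** Let $\rho=0$ and $\eta_t=D(T+1-t)/(G(T+1)^{3/2})$. As $T\to\infty$ with $n/T\to\alpha\in(0,1)$, the worst-case loss of the complete transition is at least*

$$
\frac{\alpha-o(1)}{2(\alpha^2+1/\kappa)}
$$

*times that of uniform mixing.*

*(iii) **Any nonincreasing LR.** If $\rho>0$, every data schedule paired with any nonincreasing LR has worst-case loss at least*

$$
G\min\left\{\frac\rho2,\ \frac{\min\{D,\sqrt\kappa\,\rho\}}{57\sqrt n}\right\}.
$$

**Interpretation of Theorem 4.** For small $\alpha$ and large $\kappa$, parts (i) and (ii) give the ranking reversal of Wen et al. (2026).

For part (iii), take $\kappa,n\ge(D/\rho)^2\ge1$. Every nonincreasing LR then has loss at least $GD/(57\sqrt n)$, however much PT data is available. Training on MT data alone already achieves $2GD/\sqrt n$. In contrast, (3) is at most $2G\rho/\sqrt n$ for large $N$.

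The obstruction is that MT needs a large LR to cover the shift. Monotonicity forces the preceding PT steps to use an LR at least as large, and their noise then overwhelms a weak transfer signal.

### 2.5 Without Re-Warming, the Final Decay Should Begin After MT Entry

**Theorem 5 (Informal).** *Use the complete transition under the $(\rho,1)$-law, with $\rho>0$ and $n/T\to\alpha\in(0,1)$. For large $T$, every optimal nonincreasing LR has three parts: a possibly empty linear decay, a plateau containing MT entry, and a final linear decay. The plateau covers a positive fraction of both phases. If $\rho/D$ is large enough, it starts at the first step.*

Appendix G gives the formal statement.

**Interpretation of Theorem 5.** The unconstrained optimum (1) rises at MT entry, and the monotonicity constraint flattens that rise into a plateau. For large shifts, this derives the stable-decay shape without assuming it.

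In that case the final decay covers a fraction $w$ of the MT window, which solves (15). Apart from $\alpha$, the problem constants enter (15) only through one number $e\in[-1,1]$. Solving numerically at the two extremes gives:

| MT fraction $\alpha$ | $w$ at $e=-1$ | $w$ at $e=1$ |
|---|---|---|
| 1% | 0.16 | 0.20 |
| 10% | 0.20 | 0.28 |
| 25% | 0.24 | 0.36 |

For complete transitions, Wen et al. (2026) report best tested values of 0.2 for their mixture-of-experts model and 0.4 for their dense model, unchanged across budgets. They use AdamW with a fixed peak LR, so the comparison is only indicative.

## 3 Conclusion

For convex Lipschitz losses, a complete transition with two linear LR segments is an exactly minimax joint schedule. The same model explains why replay and delayed decay help when the LR is restricted.

The results are worst-case and dimension-free, and they assume that the transfer law is known. They do not identify the best schedule for an individual problem. Two directions remain open: 1) adapting to an unknown transfer law, and 2) controlling the final PT loss together with the MT loss.

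## References

- B. Bordelon and F. Mori (2026). Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
- L. Condat and P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- J. Cutler, D. Drusvyatskiy and Z. Harchaoui (2021). Stochastic optimization under distributional drift. arXiv:2108.07356.
- A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- Y. Drori and M. Teboulle (2016). An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*.
- M. Fahrbach, A. Javanmard, V. Mirrokni and P. Worah (2023). Learning rate schedules in the presence of distribution shift. arXiv:2303.15634.
- B. Grimmer and Q. Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
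- S. Hanneke and S. Kpotufe (2019). On the value of target data in transfer learning. *NeurIPS*.
- A. Ibrahim et al. (2024). Simple and scalable strategies to continually pre-train large language models. *TMLR*.
- A. Konheim and B. Weiss (1966). An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*.
- S. Kotha and P. Liang (2026). Replaying pre-training data improves fine-tuning. arXiv:2603.04964.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu (2026). Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- F. Schaipp, A. Hägele, A. Taylor, U. Şimşekli and F. Bach (2025). The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. *ICML*.
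- Y. Shabanzadeh, D. Wu and M. Mondelli (2026). Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.
- M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- H. Wen, K. Luo, T. Yan, W. Chen and K. Lyu (2026). Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.
- B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. Kakade (2022). The power and limitation of pretraining-finetuning for linear regression under covariate shift. arXiv:2208.01857.
- M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
- Z. Zhu, X. Wang, S. Wu, J. Fu and X. Liu (2026). How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.

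## A Related Works

**Last-iterate theory.** For one fixed objective, Zamani and Glineur (2023) showed that linear decay attains the lower bound $GD/\sqrt{T+1}$ of Drori and Teboulle (2016). They also found the exact error of constant step sizes. Defazio et al. (2023) treat stochastic gradients with varying norms. Their weighting by inverse squared gradient norms is the one that appears in Theorem 3. Exact analyses of smooth and proximal SGD (Grimmer and Shen, 2026; Condat and Richtárik, 2026) also concern one objective.

**Techniques.** Lemma 1 is a one-step form of Zamani and Glineur's moving comparator, and the instance in Appendix D extends their constant-step example. Lemma 2 combines the maximum of linear functions of Nemirovski and Yudin (1983), random rotations as in Woodworth and Srebro (2016), and the parking argument of Konheim and Weiss (1966).

**Learning rates under distribution shift.** Re-warming is established practice in continual pretraining (Ibrahim et al., 2024). Fahrbach et al. (2023) show that shifts favor larger LRs for dynamic regret, and Cutler et al. (2021) study tracking under strong convexity. In both theories the sequence of distributions is imposed on the learner. Here the learner chooses it.

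**Transfer and data scheduling.** Wu et al. (2022) and Shabanzadeh et al. (2026) obtain rates for pretraining followed by fine-tuning in linear regression. Li et al. (2026), Bordelon and Mori (2026) and Zhu et al. (2026) optimize LR, batch size or data quality schedules in power-law regression. At $r=0$, Condition 1 is in the spirit of the transfer exponents of Hanneke and Kpotufe (2019).

**Comparison with Wen et al. (2026).** The budgeted problem, the ranking reversal and the delayed decay rule are theirs. They optimize the data schedule for constant and linearly decaying LRs. They also prove delayed decay within the stable-decay family for small MT budgets. Their results concern individual quadratic models, whereas ours are worst-case over convex losses. In that setting we optimize both schedules together, compare against all first-order algorithms, and derive delayed decay for every MT fraction.

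## B Auxiliary Lemmas

For a loss $f$, a *comparator* is a pair $(z,\phi)$, determined by the past, with $f(z)\le\phi$. Its *potential* at the point $x$ and scale $\tau>0$ is $\phi+\|x-z\|^2/(2\tau)$.

**Lemma 1 (Potential).**

*(a) Let $x'=x-\eta g$ be an SGD step on $f$ with $\mathbb E\|g\|^2\le\Gamma^2$, and let $\tau=(b+\eta)^2/b$ with $b>0$. Then*

$$
(z',\phi')=\frac{b\,(z,\phi)+\eta\,(x,f(x))}{b+\eta}
$$

*is a comparator. Its expected potential at $(x',b)$ exceeds that of $(z,\phi)$ at $(x,\tau)$ by at most $\eta^2\Gamma^2/(2b)$.*

*(b) Moving $z$ by at most $r$, while raising the scale by $\sigma>0$, increases the potential by at most $r^2/(2\sigma)$.*

*(c) If $f$ is $\Gamma$-Lipschitz, then $f(x)$ exceeds the potential at $(x,\tau)$ by at most $\tau\Gamma^2/2$.*

*Proof.* Convexity gives $f(z')\le\phi'$. Since $x'-z'=\frac b{b+\eta}(x-z)-\eta g$,

$$
\frac{\|x'-z'\|^2}{2b}=\frac{\|x-z\|^2}{2\tau}-\frac{\eta}{b+\eta}\langle g,x-z\rangle+\frac{\eta^2\|g\|^2}{2b}.
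$$

The conditional mean of $\langle g,x-z\rangle$ is at least $f(x)-\phi$, and $\phi'-\phi=\frac\eta{b+\eta}(f(x)-\phi)$. This proves (a).

Part (b) follows from $(A+r)^2/(\tau+\sigma)\le A^2/\tau+r^2/\sigma$. Part (c) follows from $f(x)\le\phi+\Gamma\|x-z\|$ and the AM–GM inequality. ∎

Whenever we pick a point of low loss in a ball, we take the minimizer of least norm, which is a measurable choice.

The next lemma supplies both lower bounds against general algorithms. Fix $1=t_1<\dots<t_K\le T+1$, bounds $G_1\ge\dots\ge G_K$, constants $B_k\ge0$, and $\xi\in(0,1)$. For $t_k\le i\le T+1$, let $\chi_{k,i}:\mathbb R\to\mathbb R$ be convex and $G_k$-Lipschitz, with $\chi_{k,i}(0)=E_k$ independent of $i$. Given orthonormal $v_1,\dots,v_{T+1}\in\mathbb R^d$, define

$$
f_k(x)=\max\Big\{0,\ G_K\|x\|-B_k,\ \max_{i\ge t_k}\big[\chi_{k,i}(\langle v_i,x\rangle)-i\xi\big]\Big\}. \tag{4}
$$

The oracle returns the value and a fixed subgradient of the first active piece.

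**Lemma 2 (One direction stays hidden).** *Suppose an algorithm makes at most $T+1-t_k$ queries to sources $k,\dots,K$, for every $k$. For large $d$, some choice of the $v_i$ makes its output satisfy $f_K\ge E_K-(T+2)\xi$ with probability at least $1-\xi$.*

*Proof.* Draw the orthonormal frame uniformly. We simulate the oracle using a set $S$ of revealed indices, initially empty. On a query to source $k$, add to $S$ the smallest index $i\ge t_k$ outside $S$. Then answer using only the first two pieces of (4) and the pieces indexed by $S$.

The index $T+1$ is never added. Otherwise, let $[t,T+1]$ be the maximal terminal interval in $S$ at that moment. Since $t-1\notin S$, every query that filled this interval had $t_k\ge t$, and the one that filled $t$ had $t_k=t$. For that $k$, there were $T+2-t_k$ queries to sources $k,\dots,K$, which exceeds the budget.

Choose $B>0$ with $G_KB/2>B_k+E_k$ for all $k$. Choose $\zeta>0$ with $G_1\zeta\le\min\{G_K/2,\ \xi/(3B)\}$.

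Given the algorithm's seed and the vectors revealed so far, each unrevealed $v_j$ is uniform on a sphere in a subspace of dimension at least $d-T$. By Markov's inequality and a union bound, with probability at least $1-(T+1)^2/(\zeta^2(d-T))$, every query or output point $x$ satisfies $|\langle v_j,x\rangle|\le\zeta\|x\|$ for all $j$ unrevealed when $x$ was chosen. For large $d$, this probability exceeds $1-\xi$.

On this event, consider a query to source $k$ that reveals $i$. Any index $j\ge t_k$ that remains hidden has $j>i$.

- If $\|x\|\le B$, piece $j$ is at most $E_k+\xi/3-j\xi$. This is less than $E_k-\xi/3-i\xi$, which is at most piece $i$.
- If $\|x\|>B$, piece $j$ is at most $E_k+G_K\|x\|/2$, which is less than $G_K\|x\|-B_k$.

Hidden pieces are therefore never active, and the simulated and true runs coincide. At the output, either $\|x\|\le B$ and piece $T+1$ is at least $E_K-(T+2)\xi$, or the norm piece exceeds $E_K$. Averaging over the frame completes the proof. ∎

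We also need a way to evaluate the potential bound along a whole run. Write $\delta_{t_k}=\rho_k$, and $\delta_t=0$ at all other steps. Suppose $b_0=0$, $b_1,\dots,b_T>0$ and $\sigma_1,\dots,\sigma_{T+1}\ge0$ satisfy

$$
b_{t-1}+\sigma_t=\frac{(b_t+\eta_t)^2}{b_t}\qquad(1\le t\le T), \tag{5}
$$

with $\sigma_t>0$ whenever $\delta_t>0$. Start from the comparator $(x^\star,0)$ at scale $\sigma_1$. Apply Lemma 1(a) at each step, (b) at each change of source, and (c) at the end. Under Condition 2 this gives, with $0/0=0$,

$$
\mathbb Ef_K(x_{T+1})\le U:=\sum_{t=1}^{T+1}\frac{\delta_t^2}{2\sigma_t}+\sum_{t=1}^T\frac{\eta_t^2\Gamma_t^2}{2b_t}+\frac{(b_T+\sigma_{T+1})G_K^2}{2}. \tag{6}
$$

For positive $\eta$ and $0<P_1<\dots<P_{T+1}\le G_K^2$, set

$$
\sigma_t=\frac{\delta_t}{\sqrt{P_t}},\qquad b_t=\eta_t\sqrt{\frac{\Gamma_t^2-P_t}{P_{t+1}-P_t}}. \tag{7}
$$

Differentiation gives, for $t\le T$,

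$$
2\,\frac{\partial\Phi}{\partial P_t}=b_{t-1}+\sigma_t-\frac{(b_t+\eta_t)^2}{b_t}. \tag{8}
$$

We call such a $P$ *stationary* if these derivatives vanish. Equivalently, (7) satisfies (5).

**Lemma 3 (Stationary points).** *Let $\eta$ be positive and $\Gamma_t\ge G_K$ for all $t$.*

*(a) If $P$ is stationary and $P_{T+1}=G_K^2$, then $U=\Phi(\eta,P)$.*

*(b) Let $0<\Lambda\le G_K$, and let $P$ maximize $\Phi(\eta,\cdot)$ subject to $P_{T+1}\le\Lambda^2$. If $P_t<\Gamma_t^2$ for all $t\le T$, then $P$ is stationary and $P_{T+1}=\Lambda^2$.*

*Proof.* By (5) and (7),

$$
\frac{\eta_t^2\Gamma_t^2}{b_t}=2\eta_th_t(P)+(b_{t-1}+\sigma_t)P_t-b_tP_{t+1}. \tag{9}
$$

Sum (9) over $t$ and use $\delta_t^2/\sigma_t=\sigma_tP_t=\delta_t\sqrt{P_t}$. The terms in $b_t$ telescope, leaving

$$
U=\sum_{t=1}^{T}\eta_th_t(P)+\sum_{t=1}^{T+1}\delta_t\sqrt{P_t}=\Phi(\eta,P). \tag{10}
$$

For (b), $\Phi$ is strictly increasing in $P_{T+1}$, so $P_{T+1}=\Lambda^2$. Every term of $\Phi$ is concave in $P$. Move a fraction $s$ of the way from $P$ to a feasible point with positive, strictly increasing entries. Each term then decreases by at most $O(s)$. If $P_1$ or some gap $P_{t+1}-P_t$ were zero, its term would increase by $\Omega(\sqrt s)$, contradicting maximality. Hence all of these are positive, and the derivatives (8) vanish. ∎

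## C Proof of Theorem 1

Rescale so that $G=1$. The function $\psi$ is concave, and $\psi(a)-a$ is nondecreasing. It is also upper semicontinuous, as a minimum of continuous functions, and hence continuous at $0$. Thus (2) has a unique solution, and $a_2\ge a_1$.

**Upper bound.** Let $r_0$ and $r_1$ attain the minima defining $\psi(0)$ and $\psi(a_1)$. Let $\kappa\ge1$ be a supergradient of $\Psi(\cdot,r_1)$ at $a_1$. Define

$$
Z=\frac{Na_1}{\kappa}+ma_2,\qquad \theta=\frac{ma_2}{Z},\qquad \bar r=\theta r_0+(1-\theta)r_1. \tag{11}
$$

In Lemma 1(a), a step from scale $s^2$ to scale $s'^2<s^2$ has LR $s'(s-s')$ and costs $\Gamma^2(s-s')^2/2$.

*PT phase.* View each PT step as a step on $\kappa f_1$, with LR $\eta_t/\kappa$ and gradient bound $\kappa$. Start from $(x^\star,0)$ and use the scales $s_t^2$, where

$$
s_t=\sqrt Z\left(1-(1-\theta)\frac{t-1}{N}\right),\qquad s_t-s_{t+1}=\frac{a_1}{\kappa\sqrt Z}.
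$$

These produce the stated LR. After $N$ steps, the expected potential at scale $\theta^2Z$ is at most $(D^2+Na_1^2)/(2Z)$.

*Transition.* The comparator $(z,\phi)$ is now a convex combination of $(x^\star,0)$ and the pairs $(x_t,\kappa f_1(x_t))$. The weight of $x^\star$ is $\prod_{t\le N}s_{t+1}/s_t=\theta$.

By Condition 1, $x^\star$ is within $r_0$ of a point with MT loss at most $\Psi(0,r_0)$. Each $x_t$ is within $r_1$ of a point with MT loss at most $\Psi(a_1,r_1)+\kappa(f_1(x_t)-a_1)$. The same convex combination $y$ of these points satisfies $\|y-z\|\le\bar r$ and $f_2(y)\le\phi+C$, where

$$
C=\theta\,\Psi(0,r_0)+(1-\theta)\big(\Psi(a_1,r_1)-\kappa a_1\big).
$$

Apply Lemma 1(b) with $\sigma=\bar r\sqrt m$, omitting it if $\bar r=0$. The transition costs $C+\bar r/(2\sqrt m)$, and the new scale is $\tau=m\theta a_2+\bar r\sqrt m$.

*MT phase.* Use $s_t=\sqrt\tau\,(T+2-t)/m$, which again produces the stated LR. The $n$ steps and Lemma 1(c) cost $\tau/(2m)$ in total.

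Adding the three contributions and using (2),

$$
\mathbb Ef_2(x_{T+1})\le\frac{D^2}{Z}+C+\frac{\bar r}{\sqrt m}.
$$

Here $D^2/Z=(1-\theta)\kappa a_1+\theta a_2$, and $C+\bar r/\sqrt m=\theta\psi(0)+(1-\theta)(\psi(a_1)-\kappa a_1)$. Their sum is $\psi(a_1)$.

**Lower bound.** Use (4) with $t_2=N+1$, $B_1=D$ and $B_2=D+\sqrt m\,\psi(a_1)$. Put $\omega=\psi((T+1)\xi)-\psi(0)$, $E_1=a_1$ and $E_2=\psi(a_1)-\omega$. Take

$$
\chi_{1,i}(u)=\begin{cases}a_1+u,&i\le N,\\ a_1+\max\{u,\ a_1u/a_2\},&i>N,\end{cases}
\qquad \chi_{2,i}(u)=E_2+u .
$$

These functions are convex and 1-Lipschitz. The loss $f_1$ vanishes at $-a_1\sum_{i\le N}v_i-a_2\sum_{i>N}v_i$, which has norm $D$.

It remains to check Condition 1. For $i>N$ and every real $u$,

$$
\psi\big(\chi_{1,i}(u)_+\big)\ge\psi(a_1)+u.
$$

For $u\ge0$, this holds because $\psi$ has slope at least one. For $-a_2\le u\le0$, it follows from concavity on $[0,a_1]$. For $u<-a_2$, the left side equals $\psi(0)=\psi(a_1)-a_2$.

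Fix $x$ and $r$, and write $u_i=\langle v_i,x\rangle$. We have $\chi_{1,i}(u_i)_+\le f_1(x)+(T+1)\xi$. Concavity also gives $\psi(a+(T+1)\xi)\le\psi(a)+\omega$. Therefore, for $i>N$,

$$
E_2+u_i\le\psi(f_1(x))\le\Psi(f_1(x),r)+\frac r{\sqrt m}.
$$

Obtain $y$ from $x$ by replacing $u_i$ with $\min\{u_i,\ \Psi(f_1(x),r)-E_2\}$ for each of these $m$ indices. Then $\|y-x\|\le r$, and every indexed piece of $f_2(y)$ is at most $\Psi(f_1(x),r)$.

Each changed coordinate lies in $[-\psi(a_1),u_i]$, so $\|y\|\le\|x\|+\sqrt m\,\psi(a_1)$. The norm piece of $f_2(y)$ is thus at most $\|x\|-D\le f_1(x)\le\Psi(f_1(x),r)$. Condition 1 holds. Apply Lemma 2 and let $\xi\to0$. ∎

**Fractional data schedules.** One admissible oracle for a mixed step draws the MT source independently with probability $\gamma_t$. By Chebyshev's inequality, it makes more than $n'=\lceil n+n^{2/3}\rceil$ MT queries with probability at most $n^{-1/3}$. For large $n\le T/2$, apply the construction above with budget $n'$ to the run stopped at that budget. Replacing $n$ by $n'$ multiplies (3) by at least $\sqrt{(n+1)/(n'+1)}$. This gives the factor $1-O(n^{-1/3})$ claimed in Section 2.2.

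## D Proof of Theorem 2

**Upper bound.** Replace $\Gamma_t$ by $(1+\varepsilon)\Gamma_t$ for $t\le T$. By Lemma 3, the maximizer of the modified $\Phi$ is stationary, and (6) bounds the loss by the modified maximum. The modified $\Phi$ converges uniformly to $\Phi$ as $\varepsilon\to0$.

**Lower bound.** Fix $\Lambda<G_K$ and take the stationary maximizer $P$ from Lemma 3(b). Its value tends to $V(\eta)$ as $\Lambda\uparrow G_K$. It therefore suffices to construct an instance with loss $\Phi(\eta,P)$.

Work in $\mathbb R^{T+1}$ with basis $e_0,\dots,e_T$. Set $P_0=0$ and

$$
\beta_i=\sqrt{P_{i+1}-P_i},\qquad p_t=\sum_{i<t}\beta_ie_i,\qquad g_t=p_t-\sqrt{\Gamma_t^2-P_t}\;e_t .
$$

Then $\|p_t\|^2=P_t$ and $\|g_t\|=\Gamma_t$. Define

$$
F_k(u)=\max\Big\{0,\ \langle p_{T+1},u\rangle,\ \max_{t_k\le s\le T}\langle g_s,u\rangle\Big\},
\qquad
f_k(x)=F_k\Big(x+\sum_{s\le t_k}\sigma_sp_s\Big).
$$

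Each $f_k$ is $G_k$-Lipschitz. Also $F_k\le F_{k-1}$, $F_1(0)=0$ and $\|\sigma_{t_k}p_{t_k}\|=\rho_k$. Hence the instance satisfies Condition 2.

Run SGD with the vectors $g_t$, and put $u_t=x_t+\sum_{s\le t}\sigma_sp_s$. Then

$$
u_1=\sigma_1p_1,\qquad u_{t+1}=u_t-\eta_tg_t+\sigma_{t+1}p_{t+1}.
$$

Coordinates $i\ge t$ of $u_t$ vanish. For $i<t$,

$$
u_{t,i}=\beta_i\Big(b_i+\sum_{s=i+1}^{t-1}(\sigma_s-\eta_s)+\sigma_t\Big)\ge\beta_i(b_{t-1}+\sigma_t)>0, \tag{12}
$$

because (5) gives $b_{s-1}+\sigma_s-\eta_s\ge b_s$.

At $u_t$, the piece $p_{T+1}$ and all pieces $g_s$ with $s\ge t$ have the same value $\ell_t=\langle p_t,u_t\rangle>0$. Pieces with $s<t$ are no larger, since $g_s\le p_t$ coordinatewise. So $g_t$ is a subgradient of the current loss at $x_t$, and the run is valid. Finally,

$$
\ell_1=D\sqrt{P_1},\qquad \ell_{t+1}=\ell_t+\eta_th_t(P)+\delta_{t+1}\sqrt{P_{t+1}}.
$$

Thus $f_K(x_{T+1})=\ell_{T+1}=\Phi(\eta,P)$. ∎

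**A noisy variant.** If $\delta_t=0$ for $t\ge2$, the same value is attained by a single $G_K$-Lipschitz loss, for any $\Gamma_t\ge G_K$, monotone or not. Take $F(x)=\sum_i\beta_i|u_i|$ with $u=x+De_0$, and

$$
g_t=\sum_{i<t}\beta_i\operatorname{sign}(u_{t,i})\,e_i\pm\sqrt{\Gamma_t^2-P_t}\;e_t,
$$

with independent fair signs. This is an unbiased subgradient of norm $\Gamma_t$. By (12), no nonzero coordinate changes sign. The magnitudes $|u_{t,i}|$ are therefore those of the run above, and the final loss is again $\Phi(\eta,P)$.

## E Proof of Theorem 3

Let $P_t^\star=1/I_t$. Then $P^\star_{T+1}=G_K^2$ and

$$
P_{t+1}^\star-P_t^\star=\frac1{\Gamma_t^2I_tI_{t+1}},\qquad \Gamma_t^2-P_t^\star=\frac{\Gamma_t^2I_{t+1}}{I_t}.
$$

So $h_t(P^\star)=0$ for all $t$, and $\Phi(\eta,P^\star)=V^\star$ for every $\eta$. Hence $V(\eta)\ge V^\star$. Equality forces $P^\star$ to be a maximizer, and thus stationary. Conversely, stationarity gives equality by (6) and Lemma 3(a).

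Put $q_t=\eta_t\Gamma_t^2/I_{t+1}$ and $q_0=0$. At $P^\star$ we have $b_t=q_tI_{t+1}^2$ and $(b_t+\eta_t)^2/b_t=q_tI_t^2$. Equation (5) becomes

$$
q_t=q_{t-1}+\delta_tI_t^{-3/2},
$$

whose unique solution gives $\eta^\star$.

For general algorithms, use (4) with

$$
E_k=\sum_{l\le k}\frac{\rho_l}{\sqrt{I_{t_l}}},\qquad B_k=G_K\sum_{l\le k}\rho_l,\qquad \chi_{k,i}(u)=E_k+\Gamma_iu .
$$

The vector $\Delta_k=\rho_kI_{t_k}^{-1/2}\sum_{i\ge t_k}v_i/\Gamma_i$ has norm $\rho_k$. Comparing pieces gives $f_1(-\Delta_1)=0$ and $f_k(x-\Delta_k)\le f_{k-1}(x)$. Thus Condition 2 holds, and $E_K=V^\star$. Apply Lemma 2 and let $\xi\to0$. ∎

## F Proof of Theorem 4

Rescale so that $G=1$, and put $c_t=\gamma_t+(1-\gamma_t)/\kappa$. Consider the formula of Theorem 2 with LR $c_t\eta_t$, bounds $\Gamma_t=1/c_t$, and no shift after the first step. Its value is

$$
V_\gamma=\max_{0\le P_1\le\dots\le P_{T+1}\le1}\Big\{D\sqrt{P_1}+\sum_t\eta_t\Big(\sqrt{(P_{t+1}-P_t)(1-c_t^2P_t)}-c_tP_t\Big)\Big\}. \tag{13}
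$$

The worst-case loss is at least $V_\gamma$ for every $\gamma$ and every $\rho\ge0$. Indeed, take $f_2=F$ and $f_1=F/\kappa$ in the noisy variant of Appendix D, so that step $t$ uses the loss $c_tF$.

If $\rho=0$ and $\gamma$ is nondecreasing, the worst-case loss equals $V_\gamma$. The step loss divided by $c_t$ is a convex combination of $f_2$ and $\kappa f_1\ge f_2$, with nondecreasing weight $\gamma_t/c_t$ on $f_2$. These losses, followed by $f_2$, satisfy Condition 2 with zero shifts. So (6) and Theorem 2 apply.

**Part (i).** Let $\eta_t\equiv\eta>0$ and fix $\gamma$. Take the stationary maximizer for $\Gamma_t=(1+\varepsilon)/c_t$. Write $s_t=\sqrt{b_t/\eta}$ for $t\ge1$, and $s_0=\sqrt{\sigma_1/\eta}$. Equation (7) gives $s_T\ge1$. Equations (5) and (6) become

$$
s_{t-1}=s_t+\frac{c_t}{s_t},\qquad
U=\frac{D^2}{2\eta s_0^2}+\sum_{t=1}^T\frac{(1+\varepsilon)^2\eta}{2s_t^2}+\frac{\eta s_T^2}{2}.
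$$

By Lemma 3(a), $U\to V_\gamma$ as $\varepsilon\to0$.

Hold $s_T$ fixed. We transform $\gamma$ into the complete transition without decreasing any $s_t$. For $s\ge1\ge c$, the map $s+c/s$ is nondecreasing in both arguments. Two consecutive steps, with earlier coefficient $c$ and later coefficient $c'$, send $s$ to

$$
s+\frac{c+c'}{s}-\frac{cc'}{s(s^2+c')}.
$$

Move MT mass from the earlier step to the later one until the former is empty or the latter is full. This preserves $c+c'$, does not increase $cc'$, and does not decrease $c'$. So no $s_t$ decreases.

One pass of these moves, from the first step to the last, leaves $\gamma_T=\min\{1,\sum_t\gamma_t\}$. Repeat on the remaining prefix, and then add any unused budget. The result is the complete transition, whose loss is at most $U$ by (6). Let $\varepsilon\to0$.

**Part (ii).** Under uniform mixing, $c_t\equiv c\ge n/T$. The LR $c\eta_t$ is the schedule of Theorem 3 with every gradient bound equal to $1/c$. Its loss is therefore at most $D/(c\sqrt{T+1})$.

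For the complete transition,

$$
\sum_tc_t\eta_t\le\bar R:=\frac{D\,\big(n(n+1)+T(T+1)/\kappa\big)}{2(T+1)^{3/2}}.
$$

For large $T$, the choice $P_t\equiv D^2/(4\bar R^2)$ is feasible in (13). It gives

$$
V_\gamma\ge\frac{D^2}{4\bar R}=\frac{(1-o(1))\,D}{2(\alpha^2+1/\kappa)\sqrt T}.
$$

Dividing the two bounds proves the claim.

**Part (iii).** Suppose the worst-case loss is at most some $\varepsilon>0$ that is smaller than the stated bound. Write $Q=\sum_t\eta_t^2$, and note that $\sum_t\gamma_t\eta_t\le\sqrt{nQ}$.

*Step 1: the shift requires a large late LR.* On the real line, take $f_1(x)=\beta|x|$ and $f_2(x)=\beta|x-\rho|$, where $\beta=2\varepsilon/\rho<1$. Use exact subgradients. The loss bound forces $x_{T+1}\ge\rho/2$.

Let $k\le T$ be the last step with $x_k\le0$. Then $x_{k+1}\le\beta\eta_k$, and each later step adds at most $\beta\eta_t(2\gamma_t-1)$. Hence

$$
\eta_k+\sum_{t>k}\eta_t(2\gamma_t-1)\ge\frac{\rho^2}{4\varepsilon}.
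$$

Since $\eta$ is nonincreasing, the left side is at most $3n\eta_k$, so $\eta_k\ge\rho^2/(12n\varepsilon)$. Its positivity also gives $\sum_{t\ge k}\eta_t\le2\eta_k+2\sqrt{nQ}\le4\sqrt{nQ}$. Finally, $\sum_{t<k}\eta_t\le Q/\eta_k$. Together these yield

$$
R:=\sum_tc_t\eta_t\le5\sqrt{nQ}+\frac{12n\varepsilon Q}{\kappa\rho^2}. \tag{14}
$$

*Step 2: that LR produces too much noise.* Delete any trailing steps with zero LR, and let $Y^2=D^2+Q$. In (13), choose

$$
P_t=\frac{p^2}{Y^2}\Big(D^2+\sum_{s<t}\eta_s^2\Big),\qquad p=\frac{4\varepsilon}{Y}\le\frac12 .
$$

This gives $\varepsilon\ge pY/2-p^2R$, that is, $D^2+Q\le16\varepsilon R$. By (14) and $192n\varepsilon^2\le\kappa\rho^2/2$,

$$
D^2+Q\le80\varepsilon\sqrt{nQ}+\frac Q2\le3200\,n\varepsilon^2+Q .
$$

This contradicts $\varepsilon<D/(57\sqrt n)$. ∎

## G The Optimal Nonincreasing Learning Rate

### G.1 Formal Statement

**Theorem 5.** *Fix $D,\rho,G>0$. Use the complete transition under the $(\rho,1)$-law, and let $T\to\infty$ with $n/T\to\alpha\in(0,1)$. For large $T$, an optimal positive nonincreasing LR exists, and every such LR has the following properties.*

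*(i) It is constant on an interval $[i,j]$ with $i\le N<j$, affine for $t<i$, and proportional to $T+1-t$ for $t>j$.*

*(ii) Every limit point $(w,\lambda)$ of $\big((T-j)/n,\ (N+1-i)/n\big)$ has $0<w<1$ and $\lambda>0$. For some $y>1$ and $e\in[-1,1]$, it satisfies*

$$
\frac{4\lambda}{w(2-w)}=(y+e)\Big(1-\frac1y\Big),\qquad
\frac{2(1-w)}w-\log\frac{2-w}w=\log y-e\Big(1-\frac1y\Big). \tag{15}
$$

*(iii) If $\rho/D$ exceeds a constant depending only on $\alpha$, then $i=1$, and so $\lambda=(1-\alpha)/\alpha$.*

### G.2 Proof of Theorem 5

Rescale so that $G=1$. Implied constants depend only on $\alpha$.

**Step 1: a saddle point exists.** Minimize the function $V$ over the closed cone $\eta_1\ge\dots\ge\eta_T\ge0$. Since $h_t(P^\star/2)>0$ for all $t$, $V$ is coercive on this cone and has a minimizer. Fix any minimizer $\eta$.

The function $\Phi$ is affine in $\eta$, and concave and continuous in $P$ on a compact convex set. The minimum and maximum can therefore be exchanged (Sion, 1958), and some $P$ makes $(\eta,P)$ a saddle point.

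Write $h_t=h_t(P)$, $H_k=\sum_{t\le k}h_t$ and $\eta_{T+1}=0$. Since $\sum_t\eta_th_t=\sum_k(\eta_k-\eta_{k+1})H_k$, optimality in $\eta$ means that

$$
H_k\ge0\ \text{ for all }k,\qquad H_k=0\ \text{ whenever }\eta_k>\eta_{k+1}. \tag{16}
$$

Let $A_k=\sum_{t\le k}P_t$. By (16) and Cauchy–Schwarz, $A_k^2\le TP_{k+1}$, so $A_{k+1}\ge A_k+A_k^2/T$. If $A_k>0$, it follows that $1/A_k-1/A_{k+1}\ge1/(2T)$. Summing from $k=N+\lceil n/2\rceil$ to $T$ gives $A_{N+\lceil n/2\rceil}\le4T/n$. Hence

$$
P_{N+1}\le8T/n^2=O(1/T). \tag{17}
$$

**Step 2: $\eta$ is positive and $P$ is stationary.** If $\eta=0$, maximality would give $P_{N+1}=1$, contradicting (17). Let $k$ be the last index with $\eta_k>0$, so that $H_k=0$.

Suppose $P_k=1$, and let $l\le k$ be the first index with $P_l=1$. Then $l>N+1$ and $h_l=\dots=h_k=-1$. Thus $H_{l-1}>0$, and $\eta_{l-1}=\eta_l$. Lowering $P_l$ by $s$ changes $\Phi$ by $\eta_l(2s-s/2)+O(s^2)$, which is positive for small $s$. This is impossible, so $P_k<1$.

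If $k<T$, maximality now forces $P_{k+1}=1$. Then $H_{k+1}=-1$, contradicting (16). Therefore $k=T$. By Lemma 3(b), $P$ is stationary with $P_{T+1}=1$.

**Step 3: there is exactly one plateau.** Put $u_t=b_t/\eta_t$. By (7), $u_t\ge1$, $u_T=1$, and

$$
P_{t+1}-P_t=\frac{1-P_t}{u_t^2},\qquad h_t=\frac{1-P_t}{u_t}-P_t,\qquad
\frac{1+h_{t+1}}{1+h_t}=\Big(1-\frac1{u_t}\Big)\Big(1+\frac1{u_{t+1}}\Big). \tag{18}
$$

So $h_{t+1}-h_t$ has the sign of $u_t-u_{t+1}-1$. Stationarity reads

$$
\eta_tu_t+\sigma_{t+1}=\eta_{t+1}\Big(u_{t+1}+2+\frac1{u_{t+1}}\Big), \tag{19}
$$

where $\sigma_{t+1}=0$ unless $t=N$. In particular, if $t\ne N$ and $\eta_t=\eta_{t+1}$, then $h_{t+1}>h_t$.

Consider a maximal interval $[i,j]$ on which $\eta$ is constant. By (16), $H_{i-1}=H_j=0$, and so $h_i\ge0\ge h_j$. If $j>i$, the interval must therefore contain both $N$ and $N+1$. If $j=i$, then $h_i=0$.

If every such interval were a single step, all $h_t$ would vanish. Then $P=P^\star$, and $\eta$ would be the schedule (1) by Appendix E. That schedule increases at MT entry for large $T$. So there is exactly one plateau $[i,j]$, and $i\le N<j$.

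For consecutive steps outside the plateau, (18) gives $u_t=u_{t+1}+1$. Equation (19) then gives $\eta_t/u_t=\eta_{t+1}/u_{t+1}$. This proves (i), and shows that $u_t=T+1-t$ for $t>j$.

**Step 4: $u_t=\Theta(T)$ on the plateau.** Let $W=T-j$ and $L=N+1-i$, and let $M$ be the plateau LR. Within the plateau, $2\le u_t-u_{t+1}\le3$ for $t\ne N$.

At the right end, $h_j\le0$ and (19) give $W+1\le u_j\le W+3$. Also $P_{j+1}=1/(W+1)$ and $P_j\ge1/(u_j+1)$. By (18),

$$
P_{N+1}\ge\frac1{u_j+1}-\sum_{s\ge1}\frac1{(u_j+2s)^2}\ge\frac1{2(u_j+1)}.
$$

With (17), this shows that $W=\Theta(T)$ and that $u_t=\Theta(T)$ for $N<t\le j$.

At the left end, $h_i\ge0$ gives $P_i\le1/(u_i+1)$. If $i>1$, then $h_{i-1}=0$ and $u_{i-1}\le u_i+3$, so also $P_i\ge1/(u_i+4)$. One of three cases holds:

- If $L\ge u_N$, summing (18) over the last $\lceil u_N\rceil$ PT steps gives $P_{N+1}\ge1/(32u_N)$.
- If $L<u_N$ and $i>1$, then $P_{N+1}\ge P_i\ge1/(4u_N+4)$.
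- If $L<u_N$ and $i=1$, then $u_N>N$.

In each case $u_N=\Omega(T)$. Equation (19) gives $u_N\le u_{N+1}+3=O(T)$. Thus $u_t=\Theta(T)$ and $P_t=O(1/T)$ throughout the plateau.

Now suppose $i>1$. Then $1/P_1=u_1+1=O(T)$. By (5), $Mu_N=b_N\le\sigma_1=D/\sqrt{P_1}$, so $M=O(D/\sqrt T)$. Using (17) and (19),

$$
u_{N+1}-u_N+3\ge\frac{\rho}{M\sqrt{P_{N+1}}}=\Omega\Big(\frac{\rho T}{D}\Big). \tag{20}
$$

The left side is $O(T)$, so $\rho/D=O(1)$. This proves (iii).

**Step 5: the limiting equations.** Pass to a subsequence on which

$$
\frac Wn\to w\in(0,1],\qquad \frac Ln\to\lambda,\qquad \frac{u_N}n\to u>0,\qquad 2P_iu_i-1\to e\in[-1,1].
$$

Put $v=u+2\lambda$ and $y=v/u$. On each side of MT entry, $u_t$ falls by $2+O(1/T)$ per plateau step. In the limit, $u_t/n$ therefore runs from $v$ to $u$ on the PT side, and from $2-w$ to $w$ on the MT side.

By (18), $P_t-1/(2u_t)$ changes by $O(T^{-3})$ per step on each side. The endpoint values from Step 4 then give, uniformly,

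$$
n\Big(P_t-\frac1{2u_t}\Big)\to
\begin{cases}e/(2v),&i\le t\le N,\\ 1/(2w),&N<t\le j.\end{cases}
$$

Since $P_{N+1}-P_N=O(T^{-2})$, the two limits of $nP_t$ agree at MT entry:

$$
\frac1{2u}+\frac e{2v}=\frac1{w(2-w)}. \tag{21}
$$

Multiplying by $4\lambda=2v(1-1/y)$ gives the first equation in (15).

Next, $h_t=1/u_t-P_t+O(T^{-2})$ on the plateau, and $\sum_{t=i}^jh_t=0$. Taking Riemann sums,

$$
\frac14\log y-\frac{e\lambda}{2v}+\frac14\log\frac{2-w}w-\frac{1-w}{2w}=0.
$$

This is the second equation in (15).

The left side of that equation is $z-1-\log z$ with $z=(2-w)/w$, so it vanishes only at $w=1$. Its right side is at least $\log y-1+1/y$, and vanishes only at $y=1$. Hence $w=1$ if and only if $\lambda=0$.

If both held, then $i>1$ eventually, so $e=1$ by Step 4. Equation (21) would give $u=1=2-w$. Then $u_{N+1}-u_N=o(T)$, contradicting (20). Therefore $w<1$ and $\lambda>0$, which proves (ii). ∎
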